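\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reach}{\mathrm{reach}}
\newcommand{\cnt}{\mathrm{count}}
\newcommand{\Agree}{\textsc{Agree}}
\newcommand{\Resolve}{\textsc{Resolve}}

\begin{document}

\title{Byzantine Broadcast at Capacity\\ in Directed Networks of Arbitrary Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Byzantine broadcast (BB), all fault-free nodes must adopt one value from a
source that may itself be faulty. We study the throughput of deterministic,
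error-free BB in a known synchronous network whose directed links have fixed
integer capacities. For $n\ge 3f+1$ nodes, at most $f$ faults and connectivity
at least $2f+1$, Liang and Vaidya achieved one third of the capacity of BB.

We remove both the constant factor and the assumptions on the topology. For
every directed network, and every family of possible fault sets that is closed
under subsets, either BB is impossible or its capacity is the minimum of three
explicit cut quantities. A graph condition decides which case holds. The result
covers networks in which nodes cannot report errors to the source or to one
another, and the capacity is approached by a single instance with a long input.
It implies that the upper bound of Liang and Vaidya is exact under their
assumptions. It also gives the capacity of Byzantine consensus in every directed
network. The algorithm needs very long inputs and is not computationally
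efficient.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Byzantine broadcast (BB) \cite{PSL,LSP} asks the fault-free nodes of a network
to settle on one value although some nodes, possibly including the source of the
value, behave arbitrarily. When values are long and links have limited and
unequal capacities, an algorithm is naturally judged by its throughput. The best
possible throughput is the \emph{capacity} of BB in the network.

Liang and Vaidya \cite{LV} studied this capacity for $n\ge 3f+1$ nodes, at most
$f$ faults, and connectivity at least $2f+1$. They bounded it above by a
quantity $\min(\gamma^*,2\rho^*)$. Their algorithm NAB reaches $1/3$ of this
bound, and $1/2$ of it when $\gamma^*\le\rho^*$. The connectivity assumption
gives every node a slow but reliable way to broadcast. NAB uses it to halt the
network after an error and to agree on which links to discard.

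With directed links, BB can be solvable with much less connectivity. The source
may have no incoming link, and a group of nodes may be unable to send anything
to the nodes that feed it. Then an error cannot be announced, and the source
cannot be asked to repeat. A faulty source adds a further difficulty: one node
may have proof that the source is faulty, while others must output the source's
value because they have seen nothing wrong. This paper determines the capacity
in all such networks.

\paragraph{Prior Work:}
The closest work is \cite{LV}, and we know of no published improvement of its
ratio. The same authors found the capacity of BB in four-node networks
\cite{LV4}, including those with no link into the source, and the capacity of
consensus in complete four-node networks \cite{LVc}. Tseng and Vaidya \cite{TV}
characterized the directed graphs on which consensus is solvable, without regard
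to throughput. Our solvability condition is a broadcast analogue of theirs, in
the ``3-reach'' form of \cite{STV}. Our subroutine \Agree{} follows their method
of iterating over candidate fault sets. For a source that is always fault-free,
Kosut, Tong and Tse \cite{KTT} and Kim, Ho, Effros and Avestimehr \cite{KHEA}
showed that feedback across a cut affects error-correction capacity. The upper
bound for our third cut adapts their arguments, and the bounds for the first two
adapt those of \cite{LV}.

We borrow several other tools. Local equality checks come from \cite{LV}.
Nonlinear equality tests built on Behrend's construction \cite{Beh} appear in
\cite{AES}, and a related sum-of-squares argument appears in \cite{KTT}. Our
Lemma~\ref{lem:test} is a combinatorial form of a theorem of Vrana and
Christandl \cite{VC}, which rests on work of Lov\'asz, Saks and Schrijver
\cite{LSS}. We use network coding with coefficient headers \cite{Ho}, analysed
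along disjoint paths as in \cite{Jaggi}. Our masks resemble block-Markov coding
\cite{CEG}, indexed by a box of exponents as in interference alignment
\cite{CJ}. Our audit serves the purpose of dispute control \cite{BH}, which is
not available here.

\paragraph{Main contributions:}
All results concern deterministic, error-free algorithms in the model below.
\begin{enumerate}
\item We show that BB is solvable exactly when the network is \emph{anchored}
(Definition~\ref{def:anchor}), and that in this case
\[ C_{BB}=\min(\gamma,\mu,\kappa) \]
for the three cuts of Definition~\ref{def:cuts} (Theorem~\ref{thm:main}). No
connectivity is assumed, and the source may be faulty.
\item We give an algorithm that approaches this capacity within one instance.
Unlike NAB, it does not need the faulty nodes to stay the same from one instance
to the next. The nodes never agree on which links to distrust.
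\item Under the assumptions of \cite{LV}, the ratio $1/3$ improves to $1$
(Corollary~\ref{cor:LV}). Without them new bottlenecks appear, and one link of
capacity $1$ can change the capacity by an arbitrarily large factor
(Example~\ref{ex:two}).
\item We obtain the capacity of Byzantine consensus in every directed network
(Corollary~\ref{cor:cons}).
\end{enumerate}

The system has a set $V$ of $n\ge2$ nodes. The source $s\in V$ holds an $L$-bit
input. An algorithm solves BB if every execution has these properties.
\begin{itemize}
\item \textbf{Termination:} each fault-free node produces an $L$-bit output.
\item \textbf{Agreement:} these outputs coincide.
\item \textbf{Validity:} they equal the input if $s$ is fault-free.
\end{itemize}

\paragraph{Failure Model:}
We are given a nonempty family $\cF$ of subsets of $V$ that is closed under
taking subsets, as in \cite{HM}. Its members are the \emph{fault sets}. In an
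execution, the nodes of one fault set are controlled by an adversary that sees
everything. A node corrupted midway counts as faulty from the start. In the
\emph{threshold model} of \cite{LV}, the fault sets are the sets of at most $f$
nodes.

\paragraph{Network Model:}
The network is a synchronous simple directed graph $G$ on $V$. A link $e$ has a
positive integer capacity $z_e$ and carries up to $z_e\tau$ bits in time $\tau$,
with no propagation delay. A bit that is not sent is read as $0$, so silence
conveys nothing extra. All nodes know $G$, the capacities, $s$ and $\cF$.

\subsection*{Throughput and Capacity of Byzantine Broadcast}

We use the definitions of \cite{LV}. If an algorithm needs time $\tau(L,Q)$ in
the worst case for $Q$ instances with $L$-bit inputs, its throughput is
$\lim_{Q\to\infty}LQ/\tau(L,Q)$. The capacity $C_{BB}$ is the supremum of the
throughput over all $L$ and all deterministic algorithms that solve BB.

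\subsection*{Anchors and Three Cuts}

Paths are directed and simple, and a single node is a path. For disjoint
$X,Y\subseteq V$, let $z(X,Y)$ be the total capacity of the links from $X$ to
$Y$. For $X\subseteq V\setminus F$, let $N_F(X)$ be the set of nodes outside
$F\cup X$ that have a link into $X$. We call $X$ \emph{$F$-closed} if
$N_F(X)=\emptyset$. For $v\notin F$, let $\reach_v(F)$ be the set of nodes with
a path to $v$ in $G-F$. This set is $F$-closed.

\begin{definition}
\label{def:anchor}
Let $F$ be a fault set. A nonempty set $P\subseteq V\setminus F$ is an
\emph{$F$-anchor} if $P=\{s\}$, or if $N_F(P)$ is a fault set that does not
contain $s$. The network is \emph{anchored} if, for every fault set $F$, any two
$F$-anchors intersect.
\end{definition}

The point of the definition is that the nodes of $F$ can keep an anchor
believing that the source is fault-free, whatever they do elsewhere.

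\begin{definition}
\label{def:cuts}
The three cuts are as follows. A minimum over an empty set is $\infty$.
\begin{itemize}
\item The \emph{delivery cut} $\gamma$ is the minimum of
$z(V\setminus(F\cup X),X)$ over fault sets $F$ and nonempty sets
$X\subseteq V\setminus F$ that are disjoint from some $F$-anchor.
\item The \emph{comparison cut} $\mu$ is the minimum of $z(X,Y)+z(Y,X)$ over
fault sets $F$ and disjoint nonempty sets $X,Y\subseteq V\setminus F$ whose
union is $F$-closed.
\item The \emph{correction cut} $\kappa$ is the minimum of $z(A,B)$ over fault
sets $F_1,F_2$ and sets $B\subseteq V\setminus(F_1\cup F_2)$ such that
$A=N_{F_1\cup F_2}(B)$ is nonempty, and neither $G-F_1$ nor $G-F_2$ has a path
from $B$ to $A$.
\end{itemize}
We write $R=\min(\gamma,\mu,\kappa)$.
\end{definition}

\begin{lemma}
\label{lem:basic}
Let the network be anchored, and let $F$ be a fault set.
\begin{enumerate}
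\item[(a)] Every nonempty $F$-closed set is an $F$-anchor. So is
$\reach_v(F\cup F')$, for every fault set $F'$ with $s\notin F'$ and every
$v\notin F\cup F'$.
\item[(b)] If $s\notin F$, every $F$-anchor contains $s$.
\item[(c)] If $s\in F\ne V$, put $S_F=\bigcap_{v\notin F}\reach_v(F)$. Then
$P\cap S_F$ is an $F$-anchor for every $F$-anchor $P$.
\item[(d)] $R$ is a positive integer.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the set $N_F(\cdot)$ is empty in the first case and contained in $F'$
in the second. For (b), $\{s\}$ is an $F$-anchor. For (c), two nonempty
$F$-closed sets meet by (a), and their intersection is $F$-closed. Hence $S_F$
is nonempty and $F$-closed. So it meets $P$, and
$N_F(P\cap S_F)\subseteq N_F(P)$. For (d), a delivery or comparison cut of
capacity $0$ would give two disjoint anchors by (a), and a correction cut
contains a link. Taking $F=\emptyset$ and $X=V\setminus\{s\}$ shows that
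$\gamma$ is finite.
\end{proof}

\section{Algorithm Overview}
\label{sec:overview}

From here to the end of Section~\ref{sec:lower}, the network is anchored. We
call the algorithm MAB, for masked and audited broadcast. It treats a link of
capacity $z$ as $z$ parallel \emph{wires} of capacity $1$. The number of wires
is $m$, and $e$ now denotes a wire. When we analyse an execution, $F$ is the set
of faulty nodes, and a wire is \emph{sound} if neither of its ends is in $F$.

The input is divided into $Z$ \emph{epochs}, each made of $\Pi$
\emph{generations}. A node may be unable to ask others to wait, so all nodes
follow a timetable fixed in advance. Every epoch has three phases.

\subsection*{Phase 1: Masked Broadcast}

The generations of the epoch are sent one after another (Section~\ref{sec:eq}).
This takes $\Theta$ rounds in all, and each wire carries one transmission per
round. A node \emph{accepts} the transmissions on those incoming wires that it
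has not \emph{blocked}. Initially no wire is blocked.

For each generation, a node computes an \emph{estimate} and tests whether the
accepted transmissions \emph{fit} it. Accordingly it \emph{passes} or
\emph{fails} the generation. It also notes whether it is \emph{late}, that is,
whether information arrives more slowly than a fault-free source guarantees.

\subsection*{Phase 2: Resolution}

The nodes run $\Resolve(1)$ on the generations of the epoch
(Section~\ref{sec:resolve}). This gives every node a \emph{result} for each
generation. Phase 2 is much shorter than Phase 1 and cannot repair every
generation. Its purpose is to give the fault-free nodes common results up to and
including the first generation that one of them failed.

\subsection*{Phase 3: Audit}

This phase needs no communication. For each incoming wire $e$ and each
$r\in\{1,\dots,\Theta\}$, a node keeps a counter $\cnt(e,r)$, which is $0$
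before the first epoch. For each unblocked incoming wire $e$, the node finds the
first round $r$ of the epoch in which the transmission on $e$ does not fit its
result for the generation concerned. If there is such a round, it \emph{charges}
the pair $(e,r)$ by adding $1$ to $\cnt(e,r)$. If this counter has now reached
$(m+1)^r$, the node blocks $e$ for the rest of the instance.

A fault-free node may pass on an error that it received, so sound wires do get
charged. The thresholds grow with $r$ in order to absorb these charges.

\subsection*{Closing Steps}

Put $\beta=(m+1)^{\Theta+1}$. After the last epoch the nodes do the following.
Flooding, support and \Agree{} are defined in Section~\ref{sec:resolve}.
\begin{enumerate}
\item They run $\Resolve(\beta\Pi)$ on all $Z\Pi$ generations.
\item Each node floods $1$ if it has ever been late, and $0$ otherwise. A node
$v\ne s$ votes $1$ if $1$ is supported at $v$, and votes $0$ otherwise. The
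source votes $0$.
\item All nodes run \Agree{} on the votes. A node that ends with $1$ outputs a
fixed default value. A node that ends with $0$ outputs its results from step 1.
\end{enumerate}

\section{Masked Broadcast and Its Equality Check}
\label{sec:eq}

NAB sends the data and then spends separate time comparing it. We instead add
the comparison data for earlier blocks onto the transmissions for the current
block, where it takes no additional room.

\subsubsection*{Test Graphs}

The following undirected multigraphs are the \emph{test graphs}
$H_1,\dots,H_J$.
\begin{itemize}
\item For each fault set $F'$ and each $F'$-closed set $X$ with $|X|\ge2$, the
graph on $X$ whose edges are the wires inside $X$.
\item For each set of $R$ wires, the graph with two vertices and $R$ parallel
edges, named after these wires.
\end{itemize}
Since $R\le\mu$, every test graph is $R$-edge-connected. The next lemma is
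proved in Appendix~\ref{app:test}.

\begin{lemma}
\label{lem:test}
Let $H$ be an $R$-edge-connected loopless multigraph with at least two vertices,
and let $\epsilon>0$. For all large $b$ there are maps
$h_e:\{0,1\}^b\to\{0,1\}^{\lfloor(1+\epsilon)b/R\rfloor}$, one for each edge,
with the following property. If each vertex $v$ has a string $y_v$, and
$h_e(y_u)=h_e(y_v)$ for every edge $e=uv$, then all the $y_v$ are equal.
\end{lemma}

\subsubsection*{Blocks, Slots and Masks}

Let $T$, $K$ and $\ell$ be positive integers, and put $T'=T+2n$. Take a tower of
fields
\[ GF(2)=\KK_0\subseteq\KK_1\subseteq\dots\subseteq\KK_{mT'}=\KK,
\qquad \KK_i=\KK_{i-1}(\alpha_i), \]
where $\alpha_i$ has degree $RT$ over $\KK_{i-1}$. A \emph{symbol} is an element
of $\KK^\ell$ and has $w=\ell\log_2|\KK|$ bits. A \emph{block} is a column of
$RT$ symbols. A \emph{generation value} $y$ consists of blocks $y(t)$ indexed by
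$t\in I=\{0,\dots,K-1\}^J$. We set $y(t)=0$ for $t\in\mathbb{Z}^J\setminus I$.

Apply Lemma~\ref{lem:test} to $H_j$ with $b=RTw$ and $\epsilon=2n/T$. For large
$\ell$, it gives maps $h^j_e$ from blocks to lists of $T'$ symbols. Put
$h^j_e=0$ if $e$ is not an edge of $H_j$. With $\one_j$ the $j$th unit vector,
the \emph{mask} is the list of $T'$ symbols
\[ M_e(t,y)=\sum_{j=1}^J h^j_e\bigl(y(t-\one_j)\bigr). \]

A generation is sent in \emph{slots} $t\in\{0,\dots,K\}^J$, in lexicographic
order, so a mask involves only blocks from earlier slots and zero blocks. A slot
has $T'$ rounds. Thus $\Theta=\Pi(K+1)^JT'$.

Number the $mT'$ transmissions of a slot so that earlier rounds come first.
Transmission $i$ consists of a \emph{header} in $\KK_i^{RT}$ and one symbol.
Every bit string of the right length encodes such a pair, so faulty nodes also
keep to this format. A \emph{packet} is a pair $(a,p)$ of a header and a symbol.
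It \emph{matches} a block $X$ if $p=aX$. In Algorithm~\ref{alg:slot}, $x$ is the
source's input for the generation, and $x_v$ is the estimate of node $v$.

\begin{algorithm}[ht]
\caption{Slot $t$ of a generation, at node $v$}
\label{alg:slot}
\begin{enumerate}
\item If $t\in I$, the source starts with the $RT$ packets that match $x(t)$ and
have unit vectors as headers. In all other cases a node starts with no packets.
If $t\notin I$, all received headers are taken to be $0$.
\item Node $v$ lists its packets in order of arrival, initial packets first.
Those whose header is linearly independent of the preceding headers form its
\emph{basis} $(a_0,p_0),\dots,(a_{d-1},p_{d-1})$, and $d$ is its \emph{rank}.
\item If transmission $i$ uses an outgoing wire $e$ in round $r$, then $v$ takes
its basis at the start of that round and sends
\[ \sum_{j<d}\alpha_i^ja_j \qquad\text{and}\qquad
   \sum_{j<d}\alpha_i^jp_j+M_e(t,x_v)_r . \]
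\item On accepting a header $a$ and a symbol $q$ from wire $e$ in round $r$,
node $v$ stores the packet $(a,\;q-M_e(t,x_v)_r)$.
\item If $t\in I$ and $v$ ends the slot with rank $RT$, then $x_v(t)$ is the
unique block that all its basis packets match. Otherwise $x_v(t)=0$.
\end{enumerate}
\end{algorithm}

The basis of a fault-free source consists of its initial packets, so $x_s=x$.
We use the following terms.
\begin{itemize}
\item A transmission $(a,q)$ on wire $e$ in round $r$ of slot $t$ \emph{fits} a
generation value $y$ if $q=a\,y(t)+M_e(t,y)_r$. The \emph{traffic} on a wire is
the list of its transmissions in the generation. It fits $y$ if they all do.
\item A node is \emph{short} if it ends some slot $t\in I$ with rank below $RT$.
\item A node is \emph{late} if, for some slot $t\in I$ and some
$k\in\{1,\dots,T\}$, its rank at the start of round $k+n$ is below $Rk$. A short
node is late.
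\item Node $v$ \emph{passes} if it is not short and every transmission it
accepted fits $x_v$. Otherwise it \emph{fails}.
\end{itemize}

\subsection{Correctness of the Equality Check}

\begin{lemma}
\label{lem:prop}
Let $v$ be fault-free and not short in a generation. Let $y$ be a generation
value, with $y=x$ if $v=s$.
\begin{enumerate}
\item[(a)] If all transmissions that $v$ accepted in this generation before some
round fit $y$, then so do those that it sends in that round.
\item[(b)] If all transmissions that $v$ accepted in this generation fit $y$,
then $x_v=y$ and $v$ passes.
\end{enumerate}
In particular, if $v$ passes, its outgoing traffic fits $x_v$.
\end{lemma}

\begin{proof}
Use induction on the slots. Suppose $x_v$ agrees with $y$ on all slots before
$t$. Then the masks that $v$ uses in slot $t$ are $M_e(t,y)$. As long as the
accepted transmissions fit $y$, all packets of $v$ match $y(t)$. So do their
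linear combinations, and hence the transmissions of $v$ fit $y$. If this lasts
to the end of the slot, then $x_v(t)=y(t)$, because $v$ is not short.
\end{proof}

\begin{theorem}
\label{thm:eq}
Give each vertex $v$ of a test graph $H_j$ a generation value $y_v$. Suppose
that for each edge $e=uv$, some traffic on wire $e$ fits both $y_u$ and $y_v$.
Then all the $y_v$ are equal. In particular, if the traffic on $R$ wires fits
both $y$ and $y'$, then $y=y'$.
\end{theorem}

\begin{proof}
Suppose not. Among the indices at which the blocks $y_v(\cdot)$ are not all
equal, choose $t^*\in I$ with the largest $j$th coordinate. Consider the slot
$t=t^*+\one_j$. The indices $t$ and $t-\one_i$, for $i\ne j$, have a larger
$j$th coordinate than $t^*$, so all the $y_v$ agree there. For an edge $e=uv$,
subtract the equations saying that the transmissions of slot $t$ fit $y_u$ and
$y_v$. All terms cancel except one, and we get
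$h^j_e(y_u(t^*))=h^j_e(y_v(t^*))$. By Lemma~\ref{lem:test}, the blocks
$y_v(t^*)$ are all equal, which is a contradiction.
\end{proof}

A faulty source can starve a node of information. The next lemma, proved in
Appendix~\ref{app:rank}, shows that every anchor then notices.

\begin{lemma}
\label{lem:rank}
Consider a generation in which no sound wire is blocked.
\begin{enumerate}
\item[(a)] If $s\notin F$, no fault-free node is late.
\item[(b)] If some fault-free node is short, every $F$-anchor contains a late
node.
\end{enumerate}
\end{lemma}

\section{Resolution without Global Coordination}
\label{sec:resolve}

To \emph{flood} a message is to send it along every path that starts at the
sender, including the one-node path. Let $\nu$ be the number of paths in $G$.
Each hop of each path has its own place in the timetable, so a receiver knows
which path a message belongs to. Messages have a fixed length, and the all-zero
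string means ``nothing''. In some floods only certain nodes take part. The
others neither send nor forward.

\subsection{Agreement among the Participants}

In a flood of bits, a bit $b$ is \emph{supported} at $v\ne s$ if, for every
fault set $F'\subseteq V\setminus\{s,v\}$, node $v$ receives $b$ along some path
that avoids $F'\cup\{s\}$.

\begin{lemma}
\label{lem:support}
Let $v\ne s$ be fault-free.
\begin{enumerate}
\item[(a)] If $b$ is supported at $v$, then some fault-free node flooded $b$.
\item[(b)] Suppose $s\in F$, all fault-free nodes take part, and every
$F$-anchor contains a node that flooded $b$. Then $b$ is supported at $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $F'=F\setminus\{s\}$. For (b), the set $\reach_v(F\cup F')$ is an
$F$-anchor by Lemma~\ref{lem:basic}(a).
\end{proof}

In \Agree{}, each participant holds a bit. There is one iteration for each fault
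set $F^*$ with $s\in F^*\ne V$, in a fixed order. In an iteration, the
participants flood their current bits. Each participant $v\notin F^*$ then
reads, for every $u\in S_{F^*}$, the message on one fixed path from $u$ to $v$
in $G-F^*$. It sets $b=0$ if the nodes $u$ for which it reads $0$ meet every
$F^*$-anchor, and $b=1$ otherwise. It replaces its bit by $b$ if $b$ is
supported at $v$.

\begin{lemma}
\label{lem:agree}
\begin{enumerate}
\item[(a)] If all fault-free participants start with the same bit, they keep it.
\item[(b)] If $s\in F$ and all fault-free nodes take part, they end with the
same bit.
\end{enumerate}
\end{lemma}

\begin{proof}
The source never changes its bit, so (a) follows from
Lemma~\ref{lem:support}(a). For (b), consider the iteration with $F^*=F$. All
fault-free nodes read the true bits of $S_F$ and compute the same $b$. If $b=0$,
every $F$-anchor contains a node that holds $0$. If $b=1$, there is an
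$F$-anchor $P$ such that all nodes of $P\cap S_F$ hold $1$. This set is an
$F$-anchor by Lemma~\ref{lem:basic}(c), so it meets every $F$-anchor. In both
cases all fault-free nodes adopt $b$, by Lemma~\ref{lem:support}(b). They keep
it in later iterations by (a).
\end{proof}

\subsection{The Procedure \Resolve}

\begin{algorithm}[ht]
\caption{$\Resolve(k)$ on a given set of generations}
\label{alg:resolve}
For each generation in the set, a node's result is initially its estimate.
\begin{enumerate}
\item Each node floods a list of the first $k$ generations in the set that it
failed, or all of them if there are fewer. A node \emph{doubts} every generation
named in a list that it receives.
\item Each node floods the list of generations that it doubts. A node is
\emph{active} in every generation named in a list that it receives in this step.
\item For each generation, the active nodes flood \emph{reports} among
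themselves. A node's report says whether it doubts the generation, and gives its
estimate and the traffic on all its incoming wires.
\item If a node doubts a generation and has an \emph{explanation} of it, the
node replaces its result by the value of that explanation.
\item For each generation, the active nodes run \Agree{} on every bit of their
results, in parallel.
\end{enumerate}
\end{algorithm}

Consider Algorithm~\ref{alg:resolve}. A list holds at most $k$ names in step 1
and at most $\nu k$ names in step 2. So a fault-free node doubts at most $\nu k$
generations and is active in at most $\nu^2k$, whatever the adversary does. In
steps 3 and 5, each hop has room for $\nu^2k$ messages, each tagged with its
generation. A node reads only the first message with a given tag, and only if it
is active in that generation. Thus a fault-free node always has room for what it
must send.

An \emph{explanation} of a generation at node $v$ consists of a fault set $F'$,
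sets $D$ and $C$ with $v\in D\subseteq C\subseteq V\setminus F'$, a report
$\sigma_u$ for each $u\in C$, and a generation value $y$, called its
\emph{value}. It must satisfy four conditions.
\begin{enumerate}
\item[(E1)] Along each path in $G-F'$ from a node $u$ to $v$, node $v$ received
$\sigma_u$ in step 3 if the path lies in $C$, and received nothing otherwise.
The report $\sigma_u$ declares doubt exactly when $u\in D$.
\item[(E2)] There is no path in $G-F'$ from $D$ to a node outside $C$.
\item[(E3)] The estimate in $\sigma_u$ is $y$ if $u\in C\setminus D$, and also
if $u=s\in C$. The reported traffic on every wire from $V\setminus(F'\cup C)$ to
$C$ fits $y$.
\item[(E4)] If $s\in F'$, then $C\ne V\setminus F'$.
\end{enumerate}
Node $v$ looks for an explanation by exhaustive search. The next lemma is where
the correction cut is used.

\begin{lemma}
\label{lem:unique}
All explanations of a generation at $v$ have the same value.
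\end{lemma}

\begin{proof}
Take two explanations, with components $F_i,D_i,C_i,y_i$ for $i=1,2$. Let $B$ be
the set of nodes with a path to $v$ inside $D_1\cap D_2$, and let
$A=N_{F_1\cup F_2}(B)$.

Every $u\in A\cup B$ has a path to $v$ whose other nodes lie in $B$. This path
avoids $F_1\cup F_2$, and it lies in $C_i$ exactly when $u\in C_i$. By (E1),
$u\in C_1$ if and only if $u\in C_2$, and in that case the two explanations give
$u$ the same report. Hence $u\in D_1$ if and only if $u\in D_2$. A node of $A$
is not in $D_1\cap D_2$, since it would then be in $B$. So $A$ is disjoint from
$D_1\cup D_2$. There are three cases.

\emph{Case 1: $A$ meets $C_1$.} By (E3), the estimate reported for a node of
$A\cap C_1$ equals both $y_1$ and $y_2$.

\emph{Case 2: $A$ is nonempty and disjoint from $C_1$.} Then it is also disjoint
from $C_2$. By (E2), neither $G-F_1$ nor $G-F_2$ has a path from $B$ to $A$. So
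at least $\kappa\ge R$ wires lead from $A$ to $B$. Their reported traffic is the
same in both explanations, and it fits $y_1$ and $y_2$ by (E3).
Theorem~\ref{thm:eq} gives $y_1=y_2$.

\emph{Case 3: $A$ is empty.} Then $N_{F_1}(B)\subseteq F_2\setminus F_1$. Suppose
$s\in F_1$, so that $B$ is an $F_1$-anchor. By (E4) there is a node
$u\notin F_1\cup C_1$. By (E2), the $F_1$-anchor $\reach_u(F_1)$ is disjoint
from $B$, which is impossible in an anchored network. Hence $s\notin F_1$, and
by symmetry $s\notin F_2$. Again $B$ is an $F_1$-anchor, so $s\in B$ by
Lemma~\ref{lem:basic}(b). By (E3), the estimate reported for $s$ equals both
$y_1$ and $y_2$.
\end{proof}

\begin{lemma}
\label{lem:resolve}
Consider a call of \Resolve{} and a generation $g$ in its set. Suppose that no
sound wire was blocked during $g$, and that every fault-free node that failed
$g$ lists it in step 1. Then all fault-free nodes end with the same result for
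$g$. If $s\notin F$, this result is the source's input for $g$.
\end{lemma}

\begin{proof}
Let $D$ be the set of fault-free nodes that doubt $g$, and $C$ the set of those
that are active in $g$. Step 2 ensures that $D\subseteq C$ and that (E2) holds
with $F'=F$.

Let $u\notin D$ be fault-free. By step 1, every node of the $F$-closed set
$\reach_u(F)$ passed $g$. The traffic on a wire inside this set fits the
sender's estimate by Lemma~\ref{lem:prop}. It fits the receiver's estimate
because the wire is not blocked. By Theorem~\ref{thm:eq}, all nodes of
$\reach_u(F)$ have the same estimate. Any two such sets intersect, and each
contains $s$ if $s\notin F$. So there is a value $y$ that is the estimate of
every fault-free node outside $D$, and that is the source's input if
$s\notin F$.

If $s\in F$ and $C=V\setminus F$, step 5 produces a common result by
Lemma~\ref{lem:agree}(b).

Otherwise $F,D,C$, the true reports and $y$ form an explanation at every
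$v\in D$. Conditions (E1), (E2) and (E4) are immediate. For (E3), note that a
fault-free node outside $C$ passed with estimate $y$, so its outgoing traffic
fits $y$. By Lemma~\ref{lem:unique}, every fault-free node has result $y$ after
step 4. By Lemma~\ref{lem:agree}(a), step 5 changes nothing.
\end{proof}

\section{Correctness of MAB}
\label{sec:correct}

\begin{lemma}
\label{lem:audit}
Suppose that no fault-free node is short in the first $j$ epochs. Then no sound
wire is blocked during or at the end of these epochs. Fewer than $\beta$ of them
contain a generation that a fault-free node fails.
\end{lemma}

\begin{proof}
We use induction on the epochs. Consider an epoch at whose start no sound wire
is blocked. Let $g^*$ be its first generation that some fault-free node fails,
with $g^*=\infty$ if there is none. Every fault-free node that fails $g^*$ lists
it in $\Resolve(1)$. So Lemma~\ref{lem:resolve} applies to every generation
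$g\le g^*$ of the epoch and gives a common result $y^g$, equal to the input if
$s\notin F$. Call a transmission in such a generation \emph{wrong} if it does
not fit $y^g$. We make two claims about the audit of this epoch.

\emph{Claim 1. If $g^*<\infty$, some fault-free node charges a pair $(e',r')$
with $r'$ no later than the last round of $g^*$.} Indeed, by
Lemma~\ref{lem:prop}(b), a fault-free node that fails $g^*$ has accepted a wrong
transmission in $g^*$. It charges that wire at that round or an earlier one.

\emph{Claim 2. If $(e,r)$ is charged and $e$ is sound, then some fault-free node
charges a pair $(e',r')$ with $r'<r$.} If round $r$ comes after $g^*$, this
follows from Claim 1. Otherwise the sender on $e$ sent a wrong transmission in
round $r$. By Lemma~\ref{lem:prop}(a), it accepted a wrong transmission in an
earlier round, and so it charges a pair with $r'<r$.

The counters of a fault-free node never exceed their thresholds, since blocked
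wires are not charged. Apply Claim 2 to this epoch and all earlier ones. For a
sound wire $e$ we get
\[ \cnt(e,r)\le\sum_{r'=1}^{r-1}m(m+1)^{r'}<(m+1)^r . \]
So $e$ is not blocked, and the induction continues.

By Claim 1, each epoch with a failure raises the sum of all counters at
fault-free nodes. That sum is at most $\sum_{r=1}^{\Theta}m(m+1)^r<\beta$.
\end{proof}

\begin{theorem}
\label{thm:correct}
In an anchored network, MAB solves BB for every choice of $T,K,\Pi,Z$ and all
sufficiently large $\ell$.
\end{theorem}

\begin{proof}
Termination holds because the timetable is fixed. Every execution falls into one
of two cases.

\emph{Case A: no fault-free node is ever short.} By Lemma~\ref{lem:audit}, no
sound wire is ever blocked, and each fault-free node fails at most $\beta\Pi$
generations. In closing step 1 it lists them all. By Lemma~\ref{lem:resolve},
the fault-free nodes get the same results for all generations, and these equal
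the input if $s\notin F$.

\emph{Case B: some fault-free node is short.} In the first epoch in which this
happens, no sound wire is blocked, by Lemma~\ref{lem:audit}. By
Lemma~\ref{lem:rank}, the source is faulty and every $F$-anchor contains a late
node. By Lemma~\ref{lem:support}(b), all fault-free nodes vote $1$. By
Lemma~\ref{lem:agree}(a), they all output the default value.

It remains to finish Case A. If $s\notin F$, no fault-free node is ever late, by
Lemma~\ref{lem:rank}(a). By Lemmas~\ref{lem:support}(a) and~\ref{lem:agree}(a),
all fault-free nodes vote $0$ and keep that bit, so they output the input. If
$s\in F$, they end \Agree{} with the same bit by Lemma~\ref{lem:agree}(b). They
then all output the default value, or all output their common results.
\end{proof}

\section{Throughput of MAB and Capacity of BB}

\subsection{A Lower Bound on the Throughput of MAB}
\label{sec:lower}

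\begin{theorem}
\label{thm:lower}
Let the network be anchored, and let $\epsilon>0$. For all sufficiently large
$L$, MAB with suitable parameters completes one $L$-bit instance in time at most
$(1+\epsilon)L/R$.
\end{theorem}

\begin{proof}
In this proof, $O(1)$ denotes a quantity that does not depend on $\ell$. The
field $\KK$ does not depend on $\ell$, so a round of Phase 1 takes time
$w+O(1)$. Reports and results have at most $c_0w+O(1)$ bits, where $c_0$ depends
only on the network, $\cF$, $T$ and $K$. Tags and lists have $O(1)$ bits. Hence
$\Resolve(k)$ takes time at most $ckw+O(1)$, where $c$ also depends only on the
network, $\cF$, $T$ and $K$. Closing steps 2 and 3 take time $O(1)$.

The input length is $L=Z\Pi K^JRTw$, and the total time is
\[ \tau\le Z\Pi(K+1)^JT'w+Zcw+c\beta\Pi w+O(1). \]
Therefore
\[ \frac{R\tau}{L}\le
   \Bigl(1+\frac1K\Bigr)^{J}\Bigl(1+\frac{2n}{T}\Bigr)
   +\frac{c}{\Pi}+\frac{c\beta}{Z}+\frac{O(1)}{\ell}. \]
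The number $J$ depends only on the network and $\cF$. Choose $K$ and $T$ so that
the first term is at most $1+\epsilon/5$. This fixes $c$. Choose $\Pi$ with
$c/\Pi\le\epsilon/5$. This fixes $\Theta$ and $\beta$. Choose $Z$ with
$c\beta/Z\le\epsilon/5$, and then let $\ell$ grow. The admissible lengths $L$
form an arithmetic progression, so any other large input can be padded with
$O(1)$ bits.
\end{proof}

\subsection{An Upper Bound on the Capacity of BB}

\begin{theorem}
\label{thm:upper}
If a deterministic algorithm solves BB for $L\ge1$ bits in time $\tau$, then the
network is anchored and $L\le R\tau$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. An algorithm for $Q$ instances of $L$
bits also solves one instance of $LQ$ bits, so its throughput is at most $R$.
Conversely, MAB can be run afresh for each instance. This proves the main
result.

\begin{theorem}
\label{thm:main}
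For every directed network and every family of fault sets in the model of
Section~\ref{sec:intro}, BB is solvable if and only if the network is anchored.
In that case
\[ C_{BB}=\min(\gamma,\mu,\kappa), \]
and the optimal time for a single $L$-bit instance is $(1+o(1))L/C_{BB}$ as
$L\to\infty$.
\end{theorem}

\subsection{Consequences}

The statements in this subsection are proved in Appendix~\ref{app:cor}, where we
also recall the definitions of $\gamma^*$ and $\rho^*$.

\begin{corollary}
\label{cor:LV}
In the threshold model, suppose that $n\ge3f+1$ and that $G$ stays strongly
connected after the deletion of any $2f$ nodes. Then
$C_{BB}=\min(\gamma^*,2\rho^*)$.
\end{corollary}

In \emph{consensus}, every node has an input. The fault-free nodes must produce
a common output, which must be their input if they all have the same one. For
consensus, call a nonempty $P\subseteq V\setminus F$ an $F$-anchor whenever
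$N_F(P)$ is a fault set. Let $\gamma_c$ be the delivery cut for these anchors.
The cuts $\mu$ and $\kappa$ do not refer to a source and are unchanged.

\begin{corollary}
\label{cor:cons}
Deterministic, error-free consensus is solvable if and only if, for every fault
set $F$, any two of these $F$-anchors intersect. In that case its capacity is
$\min(\gamma_c,\mu,\kappa)$.
\end{corollary}

In the threshold model, the solvability statement is the theorem of Tseng and
Vaidya \cite{TV,STV}. We close with two examples in the threshold model.

\begin{example}
\label{ex:one}
Let $f\ge1$ and $n\ge3f+1$. The source has a link of capacity $1$ to each of the
other $n-1$ nodes, and these are joined in all directions by links of capacity
$n$. Exactly $k$ of them have a link back to the source. Then
\[ C_{BB}=n-1-\max(f,\,2f-k). \]
Each of the first $f$ feedback links adds one unit of capacity, and further ones
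add nothing.
\end{example}

\begin{example}
\label{ex:two}
Let $f=1$ and $M\ge8$, with nodes $s,a_1,a_2,b_1,b_2,d$. Links of capacity $M$
go from $s$ to every other node, both ways between $a_1$ and $a_2$, both ways
between $b_1$ and $b_2$, and from each $a_i$ and $b_j$ to $d$. Links of capacity
$1$ go both ways between each $a_i$ and each $b_j$. Then $C_{BB}=8$. After
adding one link of capacity $1$ from $d$ to $a_1$, we have $C_{BB}\ge M$.
\end{example}

The bottleneck in Example~\ref{ex:two} needs both a possibly faulty source and
missing connectivity. A source known to be fault-free could broadcast at rate
$M$ over its own links. The bound $2\rho^*$ is also at least $M$, because links
of capacity $M$ connect any five of the nodes when directions are ignored.

\section{Conclusion}

The capacity of deterministic, error-free Byzantine broadcast in a synchronous
directed network is the smallest of three cuts, whenever broadcast is possible
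at all. They measure the cost of delivering the value, of comparing copies of
it, and of correcting it where no feedback exists. The result is asymptotic in
the input length. MAB floods along all paths and searches exhaustively, and its
parameters grow very quickly with $n$. We leave open whether the capacity can be
approached with input length and local computation polynomial in $n$.

\begin{thebibliography}{99}

\bibitem{AES} N.~Alon, K.~Efremenko and B.~Sudakov. Testing equality in
communication graphs. \emph{IEEE Trans. Inform. Theory}, 63(11), 2017.

\bibitem{BH} Z.~Beerliov\'a-Trub\'iniov\'a and M.~Hirt. Efficient multi-party
computation with dispute control. In \emph{TCC}, 2006.

\bibitem{Beh} F.~A.~Behrend. On sets of integers which contain no three terms in
arithmetical progression. \emph{Proc. Nat. Acad. Sci. USA}, 32, 1946.

\bibitem{CJ} V.~R.~Cadambe and S.~A.~Jafar. Interference alignment and degrees
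of freedom of the $K$-user interference channel. \emph{IEEE Trans. Inform.
Theory}, 54(8), 2008.

\bibitem{CEG} T.~Cover and A.~El~Gamal. Capacity theorems for the relay channel.
\emph{IEEE Trans. Inform. Theory}, 25(5), 1979.

\bibitem{HM} M.~Hirt and U.~Maurer. Player simulation and general adversary
structures in perfect multiparty computation. \emph{J. Cryptology}, 13(1), 2000.

\bibitem{Ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~Karger, M.~Effros, J.~Shi and
B.~Leong. A random linear network coding approach to multicast. \emph{IEEE
Trans. Inform. Theory}, 52(10), 2006.

\bibitem{Jaggi} S.~Jaggi, P.~Sanders, P.~Chou, M.~Effros, S.~Egner, K.~Jain and
L.~Tolhuizen. Polynomial time algorithms for multicast network code
construction. \emph{IEEE Trans. Inform. Theory}, 51(6), 2005.

\bibitem{KHEA} S.~Kim, T.~Ho, M.~Effros and A.~S.~Avestimehr. Network error
correction with unequal link capacities. arXiv:1011.3870.

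\bibitem{KTT} O.~Kosut, L.~Tong and D.~Tse. Polytope codes against adversaries
in networks. arXiv:1112.3307.

\bibitem{LSP} L.~Lamport, R.~Shostak and M.~Pease. The Byzantine generals
problem. \emph{ACM Trans. Program. Lang. Syst.}, 4(3), 1982.

\bibitem{LV} G.~Liang and N.~Vaidya. Byzantine broadcast in point-to-point
networks using local linear coding. In \emph{PODC}, 2012. arXiv:1106.1845.

\bibitem{LV4} G.~Liang and N.~Vaidya. Capacity of Byzantine agreement: complete
characterization of four-node networks. Technical report, University of Illinois
at Urbana-Champaign, April 2010.

\bibitem{LVc} G.~Liang and N.~Vaidya. Capacity of Byzantine consensus with
capacity-limited point-to-point links. arXiv:1104.0043.

\bibitem{LSS} L.~Lov\'asz, M.~Saks and A.~Schrijver. Orthogonal representations
and connectivity of graphs. \emph{Linear Algebra Appl.}, 114/115, 1989.
Correction in 313, 2000.

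\bibitem{PSL} M.~Pease, R.~Shostak and L.~Lamport. Reaching agreement in the
presence of faults. \emph{J. ACM}, 27(2), 1980.

\bibitem{STV} D.~Sakavalas, L.~Tseng and N.~Vaidya. Asynchronous Byzantine
approximate consensus in directed networks. arXiv:2004.09054.

\bibitem{TV} L.~Tseng and N.~Vaidya. Exact Byzantine consensus in directed
graphs. arXiv:1208.5075.

\bibitem{VC} P.~Vrana and M.~Christandl. Entanglement distillation from
Greenberger--Horne--Zeilinger shares. arXiv:1603.03964.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:test}}
\label{app:test}

Let $H$ have edge set $E_H$ and edge connectivity $\lambda\ge R$, and put
$d=|E_H|-\lambda$. We use the following result \cite[Theorem~3]{VC}, derived
there from \cite{LSS}.
\begin{quote}
There are vectors $c_e\in\mathbb{Z}^d$, for $e\in E_H$, such that any $d$ of
them are linearly independent, and $c_e$ is orthogonal to $c_{e'}$ whenever $e$
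and $e'$ have no common endpoint.
\end{quote}
For $d=0$ all these vectors are zero, and the argument below still applies. By
orthogonality,
\[ \Bigl\|\sum_e\xi_ec_e\Bigr\|^2=\sum_vQ_v(\xi), \]
where $Q_v$ is an integer quadratic form in the coordinates $\xi_e$ with $e$
incident to $v$.

The lattice $\Lambda=\{\xi\in\mathbb{Z}^{E_H}:\sum_e\xi_ec_e=0\}$ has rank
$\lambda$. So $\Lambda_q=\Lambda\cap[-q,q]^{E_H}$ has $\Omega(q^\lambda)$
points. Fix $q$ so large that
\[ R\log_2(2q+1)\le(1+\epsilon/2)\log_2|\Lambda_q| . \]
The \emph{profile} of a tuple $(\xi^1,\dots,\xi^k)\in\Lambda_q^k$ is the vector
$(\sum_iQ_v(\xi^i))_v$. Its entries sum to $0$. The number of profiles is
polynomial in $k$. Hence, for some $k\le(1+o(1))b/\log_2|\Lambda_q|$, at least
$2^b$ tuples share one profile. Identify the strings in $\{0,1\}^b$ with
distinct tuples of this profile, and let $h_e$ return
$(\xi^1_e,\dots,\xi^k_e)$. This needs $\lceil k\log_2(2q+1)\rceil$ bits, which
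is at most $(1+\epsilon)b/R$ for large $b$.

Suppose each vertex $v$ has such a tuple $(\xi_v^1,\dots,\xi_v^k)$, and $h_e$
takes the same value $(\eta^1_e,\dots,\eta^k_e)$ at both ends of each edge $e$.
Then
\[ \sum_i\Bigl\|\sum_e\eta^i_ec_e\Bigr\|^2
   =\sum_v\sum_iQ_v(\eta^i)=\sum_v\sum_iQ_v(\xi^i_v)=0, \]
because the last sum adds up the entries of the common profile. So
$\eta^i\in\Lambda$ for all $i$. The vector $\eta^i-\xi^i_v\in\Lambda$ vanishes
on the edges at $v$, of which there are at least $\lambda$. It therefore has at
most $d$ nonzero coordinates, and it is zero by linear independence. Thus every
vertex has the tuple $(\eta^1,\dots,\eta^k)$. \qed

\section{Proof of Lemma~\ref{lem:rank}}
\label{app:rank}

Fix a slot $t\in I$, an $F$-anchor $P$ and $\delta\in\{0,n\}$. We prove the
following statement.
\begin{quote}
Suppose that, for $k=1,\dots,T$, every node of $P$ has rank at least $Rk$ at the
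start of round $k+\delta$. Then, for $k=1,\dots,T$, every fault-free node has
rank at least $Rk$ at the start of round $k+\delta+n$.
\end{quote}
Part (a) is the case $P=\{s\}$ and $\delta=0$. For part (b), an anchor with no
late node satisfies the hypothesis with $\delta=n$ in every slot $t\in I$. Every
fault-free node then has rank $RT$ by round $T+2n=T'$, so none is short.

Ranks never decrease within a slot, so it suffices to consider a fault-free node
$v\notin P$. Every set $X\subseteq V\setminus(F\cup P)$ that contains $v$ is
entered by at least $\gamma\ge R$ wires of $G-F$. By Menger's theorem, $G-F$ has
$R$ wire-disjoint paths from $P$ to $v$. Their wires are sound and hence not
blocked.

For the analysis, start one token on each path in round $k+\delta$, for
$k=1,\dots,T$. A token crosses one wire in each round, beginning with the round
in which it starts, until it reaches $v$. Each transmission moves at most one
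token. Label a token with the header of the transmission that last moved it. Go
through the transmissions in order of their numbers. We claim that the labels of
the tokens moved so far are always linearly independent.

Suppose transmission $i$ is sent by $u$ and moves a token. Let $W$ be the span
of the labels of all other tokens moved so far. Let $a_0,\dots,a_{d-1}$ be the
basis headers of $u$. Some $a_j$ lies outside $W$, for one of two reasons.
\begin{itemize}
\item If the token has moved before, $u$ accepted its label in the previous
round. That label lies in the span of the $a_j$, and it is outside $W$ by
induction.
\item If the token is new and the round is $k+\delta$, then $u\in P$ and
$\dim W<Rk\le d$.
\end{itemize}
The labels that span $W$, and all the $a_j$, have entries in $\KK_{i-1}$. So
there is a linear form $\varphi$ with coefficients in $\KK_{i-1}$ that vanishes
on $W$ but not on every $a_j$. Its value on the new label is
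$\sum_{j<d}\varphi(a_j)\alpha_i^j$. This is nonzero, because $\alpha_i$ has
degree $RT\ge d$ over $\KK_{i-1}$. Hence the new label is outside $W$, which
proves the claim.

A path has fewer than $n$ wires. So the $Rk$ tokens started by round $k+\delta$
reach $v$ before round $k+\delta+n$. Their labels are independent headers
accepted by $v$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Fix an algorithm that solves BB in time $\tau$. Links of total capacity $z$ can
carry at most $2^{z\tau}$ different transcripts in this time. Let $\cE(x)$ be
the execution with input $x$ and no faults. What a fault-free node transmits
depends only on its input, if any, and on bits that it received earlier. So the
executions below are well defined by induction on time.

\subsection{The Network Is Anchored}

\begin{lemma}
\label{lem:force}
Let $P$ be an $F$-anchor and $x$ a value. If $s\in P$, assume that the input is
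$x$. Then the nodes of $F$ can choose their transmissions into $P$ so that all
nodes of $P$ output $x$, whatever they send on other links.
\end{lemma}

\begin{proof}
If $P=\{s\}$, this is validity. Otherwise let $F'=N_F(P)$. The adversary runs a
private copy of each node outside $P\cup F'$. If $s$ is copied, the copy gets
input $x$. The copies exchange messages with each other, receive from $P$ what
the real nodes receive, and receive zeros from $F'$. Each node of $F$ sends into
$P$ what its copy sends.

All links that enter $P$ start in $F\cup F'$. So $P$ and the copies are the
fault-free nodes of an execution with fault set $F'$ and input $x$. Since
$s\notin F'$, validity makes them output $x$.
\end{proof}

Suppose two $F$-anchors were disjoint. At most one contains $s$, so the
adversary could apply Lemma~\ref{lem:force} to both at once, with different
values. This would violate agreement. Hence the network is anchored.

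\subsection{$L\le\gamma\tau$}

Let $X\subseteq V\setminus F$ be nonempty and disjoint from an $F$-anchor $P$.
Then $s\notin X$, by Lemma~\ref{lem:basic}(b). For each input $x$, let the nodes
of $F$ make $P$ output $x$ while sending only zeros to $X$. By agreement, the
nodes of $X$ output $x$. Their outputs depend only on the transcript of the
links from $V\setminus(F\cup X)$ to $X$. So these links carry at least $2^L$
different transcripts.

\subsection{$L\le\mu\tau$}

Let $F,X,Y$ attain $\mu$, and suppose $L>\mu\tau$. There are inputs $x\ne x'$
such that $\cE(x)$ and $\cE(x')$ have the same transcript on the links between
$X$ and $Y$. Let the input be $x'$ if $s\in Y$, and $x$ otherwise. Let the nodes
of $F$ send to $X$ as in $\cE(x)$, and to $Y$ as in $\cE(x')$. Since $X\cup Y$
is $F$-closed, induction on time shows that $X$ behaves as in $\cE(x)$ and $Y$
as in $\cE(x')$. They output different values, which is a contradiction.

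\subsection{$L\le\kappa\tau$}

Assume $\kappa<\infty$. Let $F_1,F_2,B,A$ attain $\kappa$, and suppose
$L>\kappa\tau$. There are inputs $x_1\ne x_2$ such that $\cE(x_1)$ and
$\cE(x_2)$ have the same transcript on the links from $A$ to $B$. Let $W_i$ be
the set of nodes with a path to $A$ in $G-F_i$. It is $F_i$-closed, contains
$A$, and is disjoint from $B$. Also $s\notin B$, because either $s\in F_1$, or
$s\in W_1$ by Lemma~\ref{lem:basic}(a) and (b).

Define two executions together. Execution $i$ has fault set $F_i$ and input
$x_i$. Its faulty nodes send to $W_i$ as in $\cE(x_i)$. A node that is faulty in
only one of the two executions sends to $B$ what it sends in the other. All
remaining transmissions of faulty nodes are zeros.

In execution $i$, the set $W_i$ behaves as in $\cE(x_i)$. So the nodes of $A$
output $x_i$, and they send the same bits to $B$ in both executions. The nodes
of $F_1\cup F_2$ also send the same bits to $B$ in both, and no other link
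enters $B$. Thus the nodes of $B$ give the same outputs in both executions. In
one of them they disagree with $A$, which is a contradiction. \qed

\section{Proofs of the Corollaries and Examples}
\label{app:cor}

\subsection{Corollary~\ref{cor:LV}}

In \cite{LV}, $2\rho^*$ is the smallest cut, counting both directions, in a
subgraph induced by $n-f$ nodes. To define $\gamma^*$, say that a set of at most
$f$ nodes \emph{covers} a set $W$ of links if it contains an end of each link in
$W$. For each $W$ that has a cover, delete $W$ and the nodes that lie in every
cover. Then $\gamma^*$ is the least minimum cut from $s$ to another node, over
all resulting graphs that still contain $s$. Theorem~2 of \cite{LV} states that
$C_{BB}\le\min(\gamma^*,2\rho^*)$. We prove the reverse inequality.

Let $P\ne\{s\}$ be an $F$-anchor. Deleting $F\cup N_F(P)$ leaves a strongly
connected graph in which no link enters $P$. Hence
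$P=V\setminus(F\cup N_F(P))$. So $P$ omits at most $f$ of the at least $2f+1$
nodes outside $F$, and it contains $s$ if $s\notin F$. Thus the network is
anchored.

Every graph $G-F$ is strongly connected. So $\kappa=\infty$, and the only
nonempty $F$-closed set is $V\setminus F$. Given a cut of $G-F$, we can delete
$f-|F|$ more nodes and keep both sides nonempty. This does not increase the cut,
so $\mu\ge2\rho^*$.

Finally, let $F$, $X$ and an anchor $P$ attain $\gamma$, and let $W$ be the set
of links from $F$ to $X$. Since $F$ covers $W$, no node of $X$ is deleted. If
$s\notin F$, then $s$ is not deleted either. If $s\in F$, then
$X\subseteq N_F(P)$, so $X$ is a cover without $s$, and again $s$ is not
deleted. We have $s\notin X$, and the remaining links into $X$ have total
capacity at most $\gamma$. So $\gamma\ge\gamma^*$, and Theorem~\ref{thm:main}
completes the proof. \qed

\subsection{Corollary~\ref{cor:cons}}

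Form $G^+$ by adding a new node $s$, with no incoming links and with a link of
capacity $M\ge\mu$ to every node of $G$. Its fault sets are $F$ and
$F\cup\{s\}$, for $F\in\cF$.

For a fault set that does not contain $s$, every anchor contains $s$, and every
delivery or comparison cut includes a link from $s$. For the fault set
$F\cup\{s\}$, the anchors and closed sets are those defined for consensus in
$G$. In a correction cut of $G^+$ we have $s\notin B$, since $s$ has a link to
every node. If $s\notin F_1\cup F_2$, then $s\in A$ and the cut is at least $M$.
The remaining correction cuts are exactly those of $G$, because no path from $B$
passes through $s$. So $G^+$ is anchored exactly when the stated condition
holds, and then its BB capacity is $R_c=\min(\gamma_c,\mu,\kappa)$.

A BB algorithm for $G^+$ gives a consensus algorithm for $G$ with the same
running time. Each node computes from its own input what $s$ would send to it,
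which is possible because $s$ receives nothing. If all fault-free nodes have the
same input, this is an execution with a fault-free source. Otherwise it is an
execution with fault set $F\cup\{s\}$.

Conversely, a consensus algorithm that takes time $\tau$ gives a BB algorithm
for $G^+$ that takes time $L/M+\tau$: the source first sends its input to every
node. By Theorem~\ref{thm:upper}, the condition holds and
$L\le R_c(L/M+\tau)$. Letting $M\to\infty$ gives $L\le R_c\tau$. \qed

\subsection{The Examples}

In both examples $s$ has a link to every node. So if $s\notin F$, every
$F$-anchor contains $s$. For the same reason, $s\notin B$ in a correction cut.

\paragraph{Example~\ref{ex:one}:}
Call the nodes other than $s$ peers. If $s\in F$, an anchor omits at most $f$ of
the at least $2f+1$ remaining peers, so the network is anchored. A cut that
separates two remaining peers has capacity at least $n$. Every other delivery or
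comparison cut separates $s$ from all remaining peers. Hence $\gamma=n-1-f$ and
$\mu\ge\gamma$.

In a correction cut, no link goes from $B$ to $A$. So $A=\{s\}$, and $B$
consists of all peers outside $F_1\cup F_2$. The path condition says that both
$F_1$ and $F_2$ contain all $k$ peers with a link to $s$. Therefore
$\kappa=n-1-(2f-k)$ if $k\le f$, and $\kappa=\infty$ otherwise.

\paragraph{Example~\ref{ex:two}:}
Put $U=\{a_1,a_2,b_1,b_2\}$. The following holds with or without the added link.
If $s\notin F$, every delivery or comparison cut contains a link from $s$. If
$F=\{s\}$, every anchor contains at least three nodes of $U$. So the network is
anchored, and a set $X$ disjoint from an anchor contains at most one node of
$U$. Such a set is entered by a link of capacity $M$ from $U$, and hence
$\gamma\ge M$. In a correction cut, either $s\in A$, or $B=\{d\}$ and
$A\subseteq U$. Hence $\kappa\ge M$.

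It remains to find the comparison cuts for $F=\{s\}$. Every cut of the closed
set $U\cup\{d\}$ contains a link of capacity $M$. Without the added link, $U$ is
also closed, and its smallest cut is the one of capacity $8$ between
$\{a_1,a_2\}$ and $\{b_1,b_2\}$. With the added link, $U\cup\{d\}$ is the only
nonempty closed set, so $\mu\ge M$. \qed

\end{document}
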